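# A short proof of the three-point reduction in distributionally robust stop-loss reinsurance with expectile

Claude

*Autonomous unpublished manuscript*

**Keywords:** Expectile; distributional robustness; stop-loss; moment matching; three-point distribution

## Abstract

We consider a loss on $[0,\infty)$ of which only the mean and variance are known. It is reinsured by a stop-loss contract priced under the expected value principle, and the insurer's position is measured by an expectile. Xie, Liu, Mao and Zhu (2023) proved that, at expectile levels above $1/2$, the search for a worst-case distribution can be confined to three-point distributions. We give a short, self-contained proof, which consists of one two-point replacement applied twice. It shows that, at any level in $(0,1)$, every feasible distribution has a feasible three-point counterpart with exactly the same objective value. The same conclusion follows for change-loss contracts.

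## 1. Introduction

The theory of optimal reinsurance goes back to Borch (1960) and Arrow (1963), and much of its recent development takes a risk measure as the insurer's criterion; see the survey of Cai and Chi (2020). One such criterion is the expectile of Newey and Powell (1987), studied as a risk measure by Bellini *et al.* (2014) and used in reinsurance design by Cai and Weng (2016).

When only a few moments of the loss are available, a contract is naturally judged by its worst case over all distributions with those moments. Scarf (1958) solved such a problem for a stop-loss payoff, and Liu and Mao (2022) treated stop-loss reinsurance under Value-at-Risk and Conditional Value-at-Risk. More recently, Cai *et al.* (2024) studied worst-case risk measures of stop-loss and limited losses, and Hu *et al.* (2024) studied worst-case expectiles under Wasserstein and higher moment constraints.

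The closest work to ours is Xie *et al.* (2023). Their Theorem 1 says that, given the mean and variance, the worst case of a stop-loss contract under an expectile can be sought among three-point distributions. This does not follow from a direct count of constraints: fixing the expectile adds a third moment condition, and the extreme points of the resulting set may have four atoms (Winkler, 1988). Their proof, the only one we know, first collapses the loss onto three conditional means. It then restores the variance with a family of perturbations whose weights depend on the expectile level. One calculation shows that the expectile stays fixed, and another that the premium does not fall. A second family is needed when the first does not reach the required variance.

In this paper, we avoid these families and calculations. The objective is determined by the mean and two stop-loss premiums, one at the deductible and one at the expectile. We match both premiums, the mean and the variance by applying a single two-point lemma twice. The expectile level plays no part in this construction, and the only tools are the Cauchy–Schwarz inequality and the intermediate value theorem. The argument also gives three points for change-loss contracts, where Remark 3 of Xie *et al.* (2023) reports four.

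The ingredients have precedents. Starting from conditional means and recovering variance by sending a small mass far to the right are both ideas used by Xie *et al.* (2023). Two-point distributions with prescribed one-sided deviations appear in Ben-Tal and Hochman (1972). The first case of our lemma is the classical Gauss–Radau rule with one fixed node (see Karlin and Studden, 1966), and working interval by interval is in the spirit of local moment matching (Gerber, 1982). Our contribution is to combine them so that the whole objective is preserved.

Section 2 sets up the problem. Section 3 states the results and Section 4 proves them. Section 5 works through an example, and Section 6 concludes.

## 2. Expectile and problem formulation

### 2.1. Expectile

Write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

**Definition 1.** *For $\alpha\in(0,1)$ and a square-integrable random variable $Y$, the expectile $e_\alpha(Y)$ is the minimizer over $e\in\mathbb R$ of $\alpha\mathbb E[(Y-e)_+^2]+(1-\alpha)\mathbb E[(e-Y)_+^2]$.*

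This function of $e$ is strictly convex and differentiable. Hence $e_\alpha(Y)$ is the unique solution of

$$
\alpha\,\mathbb E[(Y-e)_+]=(1-\alpha)\,\mathbb E[(e-Y)_+]. \tag{2.1}
$$

It follows from (2.1) that $e_\alpha$ commutes with the addition of constants, and that $e_\alpha(Y)$ lies in every closed interval that contains $Y$ almost surely.

### 2.2. Distributionally robust reinsurance with expectile

Let $S(\mu,\sigma)$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2$, assumed non-empty. Let $S_3(\mu,\sigma)$ consist of its members supported on at most three points. We write $[x_1,p_1;x_2,p_2;x_3,p_3]$ for the distribution with mass $p_i\ge0$ at $x_i$, where the points may coincide. A superscript $F$ indicates that the loss $X$ has distribution $F$, and

$$
\pi_F(t)=\mathbb E^F[(X-t)_+].
$$

A stop-loss contract with deductible $d\in[0,\infty]$ cedes $(X-d)_+$ for the premium $(1+\theta)\pi_F(d)$, where $\theta>0$ and $(x-\infty)_+=0$. The expectile of the retained loss plus the premium is

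$$
f_d(F)=e_\alpha^F(X\wedge d)+(1+\theta)\pi_F(d).
$$

The insurer minimizes over $d$ the value of the inner problem

$$
\sup_{F\in S(\mu,\sigma)}f_d(F). \tag{2.2}
$$

A maximizer of (2.2) is called a *worst-case distribution*.

## 3. Main results

### 3.1. The worst-case distribution

For $\alpha>1/2$, statements (i)–(iii) below are Theorem 1 of Xie *et al.* (2023).

**Theorem 1.** *Let $\alpha\in(0,1)$ and $d\in[0,\infty]$. For each $F\in S(\mu,\sigma)$ there is a $G\in S_3(\mu,\sigma)$ with $f_d(G)=f_d(F)$. Consequently, the problem*

$$
\sup_{F\in S_3(\mu,\sigma)}f_d(F) \tag{3.1}
$$

*has the following properties.*

(i) *Its optimal value is that of (2.2).*

(ii) *It has a maximizer if and only if (2.2) has one.*

(iii) *Each of its maximizers is a maximizer of (2.2).*

The theorem rests on a matching property that makes no reference to expectiles.

**Proposition 1.** *Let $F\in S(\mu,\sigma)$ and $0\le s\le t<\infty$. There is a $G=[x_1,p_1;x_2,p_2;x_3,p_3]\in S_3(\mu,\sigma)$ such that*

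$$
\pi_G(s)=\pi_F(s),\qquad \pi_G(t)=\pi_F(t),\qquad 0\le x_1\le s\le x_2\le t\le x_3 .
$$

### 3.2. Transformation and extension of the main problem

The ordering of the atoms in Proposition 1 also yields the finite-dimensional program in Theorem 2 of Xie *et al.* (2023).

**Corollary 1.** *Let $\alpha\in[1/2,1)$ and $d\in[0,\infty)$. Problem (2.2) has the same optimal value as the maximization of*

$$
\frac{(1-\alpha)p_1x_1+\alpha p_2x_2+\alpha p_3d}{(1-\alpha)p_1+\alpha p_2+\alpha p_3}+(1+\theta)p_3(x_3-d) \tag{3.2}
$$

*over all $(x_i,p_i)_{i=1}^3$ with $[x_1,p_1;x_2,p_2;x_3,p_3]\in S_3(\mu,\sigma)$ and $0\le x_1\le x_2\le d\le x_3$. Either supremum is attained if and only if the other is, and every maximizer of (3.2) gives a worst-case distribution.*

Since the two thresholds in Proposition 1 are arbitrary, change-loss contracts need no additional atom.

**Corollary 2.** *Let $\alpha\in(0,1)$ and $I(x)=c(x-d)_+$, where $c\in[0,1]$ and $d\in[0,\infty)$. Theorem 1 remains true with $f_d(F)$ replaced by $e_\alpha^F(X-I(X))+(1+\theta)\mathbb E^F[I(X)]$.*

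## 4. Proofs of the main results in Section 3

We begin with the two-point replacement.

**Lemma 1.** *Let $0\le\ell\le t<\infty$, and let $\nu$ be a finite measure on $[\ell,\infty)$ with finite second moment. There is a measure concentrated on two points $y\in[\ell,t]$ and $z\ge t$ that gives the same integrals as $\nu$ to $1$, $x$, $x^2$ and $(x-t)_+$. If $\nu$ has no mass above $t$, one can take $z=t$.*

*Proof.* The zero measure is trivial, so by scaling we may assume that $\nu$ is the distribution of a random variable $X$. Put

$$
a=\mathbb E[(t-X)_+],\qquad b=\mathbb E[(X-t)_+],\qquad w=\mathbb E[(X-t)^2],
$$

and read $0/0$ as $0$. Place mass $p$ at $y=t-a/p$ and mass $1-p$ at $z=t+b/(1-p)$. This distribution reproduces $a$ and $b$, and hence the mean $t-a+b$. It remains to find $p\in[0,1]$ such that

$$
\frac{a^2}{p}+\frac{b^2}{1-p}=w\qquad\text{and}\qquad \frac ap\le t-\ell. \tag{4.1}
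$$

(i) Suppose $b=0$, that is, $\nu$ has no mass above $t$. Then $0\le t-X\le t-\ell$, so $a^2\le w\le(t-\ell)a$. Thus $p=a^2/w$ lies in $[0,1]$ and satisfies (4.1), and $z=t$.

(ii) Suppose $b>0$. Then $p_0=\mathbb P(X\le t)<1$ and $a\le(t-\ell)p_0$, so the inequality in (4.1) holds for all $p\in[p_0,1)$. The left side of the equation in (4.1) is continuous on this interval and tends to infinity as $p\uparrow1$. At $p_0$ it is at most $w$, by the Cauchy–Schwarz inequality on the events $\{X\le t\}$ and $\{X>t\}$. It therefore equals $w$ for some $p\in[p_0,1)$. □

*Proof of Proposition 1.* Apply Lemma 1, with lower bound $0$ and threshold $s$, to the part of $F$ on $[0,s]$. This replaces that part by an atom at some $x_1\in[0,s]$ and an atom at $s$.

Set the atom at $x_1$ aside. What remains is a measure on $[s,\infty)$. Apply Lemma 1 to it, with lower bound $s$ and threshold $t$, to replace it by atoms at $x_2\in[s,t]$ and $x_3\ge t$. Let $G$ be the resulting three-point distribution.

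Both steps preserve the total mass and the first two moments. The first takes place on $[0,s]$, where $(x-s)_+$ and $(x-t)_+$ vanish. The second preserves the integral of $(x-t)_+$ and takes place on $[s,\infty)$, where $(x-s)_+=x-s$. Hence both steps preserve both stop-loss premiums. □

*Proof of Theorem 1.* Let $F\in S(\mu,\sigma)$ and $e=e_\alpha^F(X\wedge d)$, so that $0\le e\le d$. Proposition 1 gives a $G\in S_3(\mu,\sigma)$ with $\pi_G(e)=\pi_F(e)$ and $\pi_G(d)=\pi_F(d)$. (Take $s=e$ and $t=d$. If $d=\infty$, the second equality is automatic, and we take $s=t=e$.) For $Y=X\wedge d$, equation (2.1) under $F$ reads

$$
\alpha\,[\pi_F(e)-\pi_F(d)]=(1-\alpha)\,[e-\mu+\pi_F(e)].
$$

This is unchanged when $F$ is replaced by $G$. Hence $e_\alpha^G(X\wedge d)=e$ and $f_d(G)=f_d(F)$. Thus $f_d$ takes the same set of values on $S(\mu,\sigma)$ as on its subset $S_3(\mu,\sigma)$, which gives (i)–(iii). □

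The proof of the main theorem is complete. The rest of this section concerns its consequences and scope.

*Proof of Corollary 1.* Let $G=[x_1,p_1;x_2,p_2;x_3,p_3]$ be feasible for (3.2), and let $e=e_\alpha^G(X\wedge d)$. As $\alpha\ge1/2$, we have $\alpha u_+-(1-\alpha)(-u)_+=\max\{\alpha u,(1-\alpha)u\}$ for all real $u$. Therefore (2.1) gives

$$
(1-\alpha)p_1(x_1-e)+\alpha p_2(x_2-e)+\alpha p_3(d-e)\le0,
$$

with equality if $x_1\le e\le x_2$. So (3.2) is at most $f_d(G)$, with equality in that case. The distribution constructed in the proof of Theorem 1 satisfies $x_1\le e\le x_2\le d\le x_3$. Hence every value of $f_d$ on $S(\mu,\sigma)$ is a value of (3.2), while every value of (3.2) is at most $f_d$ at the corresponding distribution. All the assertions follow. □

*Proof of Corollary 2.* The case $c=1$ is Theorem 1. For $c<1$, the function $r(x)=x-I(x)$ is an increasing bijection of $[0,\infty)$. Given $F\in S(\mu,\sigma)$, put $e=e_\alpha^F(r(X))$ and $u=r^{-1}(e)$. The functions $(r-e)_+$, $(e-r)_+$ and $I$ are continuous and piecewise affine, with kinks only at $u$ and $d$. They are thus linear combinations of $1$, $x$, $(x-u)_+$ and $(x-d)_+$. Proposition 1, with $s=\min\{u,d\}$ and $t=\max\{u,d\}$, gives a $G\in S_3(\mu,\sigma)$ that preserves their expectations. It therefore preserves the premium and, by (2.1), the expectile. □

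**Remark 1.** As in Xie *et al.* (2023), the second moment may be replaced by the moment of any order $k>1$, with (2.1) defining the expectile of an integrable variable. Only Lemma 1 needs to be revisited. The equation in (4.1) becomes $h(p)=\mathbb E[X^k]$, where $h(p)=py^k+(1-p)z^k$.

If $b>0$, Jensen's inequality gives $h(p_0)\le\mathbb E[X^k]$, and $h(p)\ge b^k(1-p)^{1-k}\to\infty$ as $p\uparrow1$. If $b=0<a$, Jensen's inequality gives $h(1)\le\mathbb E[X^k]$, while $h(a/(t-\ell))\ge\mathbb E[X^k]$ because $x^k$ lies below its chord on $[\ell,t]$. In both cases the intermediate value theorem supplies a root with $y\ge\ell$. If $a=b=0$, then $X=t$ almost surely and there is nothing to prove.

**Remark 2.** Proposition 1 needs the loss to have no prescribed upper bound. Let $0<s<t<M$, and let $F$ have support $\{0,s,t,M\}$. Let $L$ be the piecewise affine interpolant of $x^2$ at these four points. Then $L(x)-x^2$ is non-negative on $[0,M]$ and vanishes only at these points. Any $G$ on $[0,M]$ with the same mean, variance and stop-loss premiums at $s$ and $t$ as $F$ satisfies $\mathbb E^G[L(X)-X^2]=0$, and so is concentrated on the same four points. The functions $1$, $x$, $(x-s)_+$ and $(x-t)_+$ are linearly independent on these points, which forces $G=F$.

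## 5. A numerical example

Let $F$ be uniform on $[0,6]$, and take $d=5$ and $\alpha=16/19$. Then $\mu=3$, $\mathbb E^F[X^2]=12$, $\pi_F(4)=1/3$ and $\pi_F(5)=1/12$. Equation (2.1) gives $e_\alpha^F(X\wedge5)=4$.

- **First replacement.** The part of $F$ on $[0,4]$ has mass $2/3$. After normalization, $a=2$, $b=0$ and $w=16/3$, so $p=3/4$. We obtain mass $1/2$ at $4/3$ and mass $1/6$ at $4$.
- **Second replacement.** The measure on $[4,\infty)$ now has mass $1/2$. After normalization, with threshold $5$, we have $a=1/2$, $b=1/6$, $w=5/9$ and $p_0=2/3$. The solution of (4.1) in $[p_0,1)$ is $p=9/10$.

The result is

$$
G=\Big[\tfrac43,\tfrac12;\ \tfrac{40}9,\tfrac9{20};\ \tfrac{20}3,\tfrac1{20}\Big].
$$

It has mean $3$, second moment $12$, $\pi_G(4)=1/3$ and $\pi_G(5)=1/12$. Hence $f_5(G)=f_5(F)=4+(1+\theta)/12$.

## 6. Concluding remarks

For a loss on $[0,\infty)$, three atoms suffice to reproduce the mean, the variance and any two stop-loss premiums. The three-point theorem of Xie *et al.* (2023) follows because its objective depends on no other feature of the distribution. The argument does not identify a worst-case distribution or an optimal deductible. For $\alpha\ge1/2$, these can be sought through the program in Corollary 1.

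## References

Arrow, K.J. (1963) Uncertainty and the welfare economics of medical care. *American Economic Review*, **53**, 941–973.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014) Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, **54**, 41–48.

Ben-Tal, A. and Hochman, E. (1972) More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability*, **9**(4), 803–812.

Borch, K. (1960) An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries I*, pp. 597–610.

Cai, J. and Chi, Y. (2020) Optimal reinsurance designs based on risk measures: A review. *Statistical Theory and Related Fields*, **4**(1), 1–13.

Cai, J., Liu, F. and Yin, M. (2024) Worst-case risk measures of stop-loss and limited loss random variables under distribution uncertainty with applications to robust reinsurance. *European Journal of Operational Research*, **318**(1), 310–326.

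Cai, J. and Weng, C. (2016) Optimal reinsurance with expectile. *Scandinavian Actuarial Journal*, **2016**(7), 624–645.

Gerber, H.U. (1982) On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums. *Insurance: Mathematics and Economics*, **1**(1), 13–18.

Hu, Y., Chen, Y. and Mao, T. (2024) An extreme worst-case risk measure by expectile. *Advances in Applied Probability*, doi:10.1017/apr.2024.10.

Karlin, S. and Studden, W.J. (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

Liu, H. and Mao, T. (2022) Distributionally robust reinsurance with Value-at-Risk and Conditional Value-at-Risk. *Insurance: Mathematics and Economics*, **107**, 393–417.

Newey, W. and Powell, J. (1987) Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819–847.

Scarf, H. (1958) A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production* (eds. K.J. Arrow, S. Karlin and H. Scarf), pp. 201–209. Stanford University Press.

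Winkler, G. (1988) Extreme points of moment sets. *Mathematics of Operations Research*, **13**(4), 581–587.

Xie, X., Liu, H., Mao, T. and Zhu, X.B. (2023) Distributionally robust reinsurance with expectile. *ASTIN Bulletin*, **53**(1), 129–148.
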